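# Learning Functions on Multiple Sets from Whitened Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-set networks that estimate KL divergence are given whitened data, because the divergence is invariant under affine maps. We ask whether this step can lose anything. In every dimension $d\ge2$ and at every sample size $N\ge d+3$, it can lose everything. We construct an affine-closed family of Gaussian mixtures whose KL divergence can be estimated almost exactly from the raw sets, and cannot be estimated at all from the whitened sets. The construction has scales that form a tower of exponentials, and we show that towers are unavoidable. If the density is at most $\kappa$ in standardized coordinates, whitening adds at most $\mathrm{poly}(\log^*\kappa)/\sqrt n$ to the minimax risk of any affine-invariant task with bounded loss. The sample size at which whitening becomes safe is therefore polynomially equivalent to $\log^*\kappa$.

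## 1 Introduction

Selby et al. (2022) train partially permutation invariant networks to estimate the KL divergence between two Gaussian mixtures from a set of samples of each. The two sets are first whitened jointly, on the grounds that this leaves the divergence unchanged. However, the whitening map is computed from the data, so a quantity can keep its value and still become harder to estimate. The Hunt–Stein theorem, which usually justifies such reductions, does not apply to the affine group when $d\ge2$. One might expect the difficulty to disappear once there are many more points than dimensions.

We show that this expectation is false without further assumptions, and determine how weak an assumption restores it. At every sample size there is a KL estimation problem which is solvable before whitening and hopeless afterwards, for any architecture. It stays solvable if the symmetric square root of the covariance is replaced by the Cholesky factor. In the other direction, we prove a quantitative Hunt–Stein theorem for the affine group. It holds uniformly over invariant tasks, and depends on the distributions only through the iterated logarithm of their peak density.

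## 2 Related Work

The closest work is Stein's, surveyed by Eaton and George (2021). His counterexample for the general linear group is a two-sample Gaussian problem in which invariant tests are useless because there are too few points for the dimension (see Lehmann and Romano, 2005). James and Stein (1961) show that the best fully equivariant covariance estimator is not minimax, with a gap that vanishes as the sample grows. Wadia et al. (2021) show that whitening destroys information when the sample is small relative to the dimension, and expect little effect when it is large. Chen and Cherapanamjeri (2023) find that affine equivariance costs a factor $\sqrt d$ in robust mean estimation. We know of no earlier example of total loss for arbitrarily large i.i.d. samples in fixed dimension, and no earlier bound that is uniform over tasks.

Our techniques draw on private and replicable learning. The tower in our lower bound is inspired by the interior point lower bound of Bun et al. (2015). Our upper bound uses the replicable median of Impagliazzo et al. (2022), as improved by Bun et al. (2023), and the radial isotropic position of Tyler (1987) and Forster (2002). It builds a coordinate system that is nearly independent of the data, a form of the perfect generalization of Cummings et al. (2016).

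## 3 Method

### 3.1 Background

Let $X$ consist of $n\ge1$ independent points from $P$, and $Y$ of $m\ge1$ further independent points from $Q$. Both distributions have densities on $\mathbb R^d$. Write $Z=(X,Y)$ and $N=n+m\ge d+1$. With $\mu$ and $\Sigma$ the mean and covariance of all $N$ points, the whitened data are
$$W(Z)=\Sigma^{-1/2}(Z-\mu),$$
where the square root is the symmetric one.

A *task* consists of a family $\mathcal F$ of pairs $(P,Q)$ and a loss $\ell(P,Q,a)\in[0,1]$ for each possible answer $a$. We require that $\mathcal F$ be *affine-closed* and the loss invariant. That is, for every invertible affine $g$ we have $(gP,gQ)\in\mathcal F$ and $\ell(gP,gQ,a)=\ell(P,Q,a)$.

Rules may be randomized. Any rule can be made partially permutation invariant, with the same risk, by first shuffling each set. Let $\mathcal R_{n,m}$ be the minimax risk over all rules, and $\mathcal R^w_{n,m}\ge\mathcal R_{n,m}$ the minimax risk over rules that see only $W(Z)$.

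### 3.2 Whitened Sets

Call a rule *invariant* if its output has the same law at $Z$ and at $gZ$, for every invertible affine $g$ and every $Z$ in general position.

**Lemma 3.1.** *$\mathcal R^w_{n,m}$ equals the minimax risk over invariant rules.*

*Proof.* An invariant rule can be applied to $W(Z)$ in place of $Z$. Conversely, given a rule $\delta(W(Z))$, consider $\delta(OW(Z))$ with $O$ a Haar-random orthogonal matrix. If $g$ has linear part $A$, then $W(gZ)$ is $W(Z)$ multiplied by the orthogonal matrix $(A\Sigma A^T)^{-1/2}A\Sigma^{1/2}$. The new rule is therefore invariant. Since $OW(Z)=W(OZ)$, its risk at $(P,Q)$ is the average of the old risks at $(OP,OQ)$. ∎

### 3.3 Data-Driven Frames

A *frame* is a list of $d+1$ affinely independent points. It determines an affine map sending these points to the vertices of a fixed simplex. Chakraborty and Chaudhuri (1996) use frames made of data points to obtain affine equivariance. The same device gives a first bound.

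**Proposition 3.2.** *For every task, $\mathcal R^w_{n+d+1,m}\le\mathcal R_{n,m}$.*

*Proof.* Use $d+1$ points of $X$ as a frame, with map $g$. Apply any given rule to the images of the remaining points. This is an invariant rule. Conditionally on the frame, those images are samples from $(gP,gQ)\in\mathcal F$. ∎

Whitening can thus delay success by at most $d+1$ points. It remains to find out what it can cost at a given sample size.

## 4 Theoretical Analysis

Let $\log^*x$ be the number of times the logarithm must be applied to bring $x$ to at most $1$. For a distribution with finite covariance, define
$$\kappa(P)=\|dP/dz\|_\infty\sqrt{\det\mathrm{Cov}(P)}.$$
This is the peak density of $P$ in coordinates where its covariance is the identity. It is affine-invariant.

**Theorem 4.1.** *For every $d\ge2$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. For all $n,m$ with $N=n+m\ge d+3$, there is an affine-closed family $\mathcal F$ of pairs of Gaussian mixtures, each with at most $N^C$ components and with $\log^*\kappa\le CN$, such that:*

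1. *Some partially permutation invariant function $F$ satisfies*
$$\Pr\big(|F(X,Y)-\mathrm{KL}(P\|Q)|\le\epsilon\big)\ge1-\epsilon\quad\text{for all }(P,Q)\in\mathcal F.$$
*Moreover, $F$ is unchanged if the data are whitened using the Cholesky factor of $\Sigma$.*
2. *For every rule $\delta$, there is $(P,Q)\in\mathcal F$ with*
$$\Pr\big(|\delta(W(Z))-\mathrm{KL}(P\|Q)|\le1/\epsilon\big)\le\epsilon .$$

The next theorem shows that any such example needs a tower whose height is a power of the sample size.

**Theorem 4.2.** *For every $d$ there is a constant $C$ such that, for every task with $\kappa(P)\le\kappa$ for all $(P,Q)\in\mathcal F$,*
$$\mathcal R^w_{n,m}\le\mathcal R_{n,m}+\frac{(2+\log^*\kappa)^C}{\sqrt n}.$$

The proofs are given in Appendices A and B. Let $n_\epsilon(\kappa)$ be the least $n_0$ such that $\mathcal R^w_{n,n}\le\mathcal R_{n,n}+\epsilon$ for all $n\ge n_0$ and all tasks as in Theorem 4.2.

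**Corollary 4.3.** *For $d\ge2$ and $\epsilon\in(0,1)$ there are $c,C>0$ such that, for all large $\kappa$,*
$$c\log^*\kappa\le n_\epsilon(\kappa)\le(\log^*\kappa)^C.$$

The upper bound follows from Theorem 4.2. For the lower bound, apply Theorem 4.1 with parameter $\epsilon'<(1-\epsilon)/2$, and use the loss $\mathbf 1\{|a-\mathrm{KL}(P\|Q)|>1\}$. Then $\mathcal R_{n,n}\le\epsilon'$ and $\mathcal R^w_{n,n}\ge1-\epsilon'$.

## 5 Discussion and Conclusion

Invariance of the target does not by itself justify whitening, at any sample size. A very weak regularity condition does. If $\kappa$ is bounded by a tower of exponentials in $n$ of any fixed height, the worst-case loss from whitening tends to zero. The choice of square root also matters. Cholesky whitening discards only the action of a triangular group, which is amenable, and our counterexample survives it.

These results concern information, and do not address training. The family in Theorem 4.1 depends on $N$, as Proposition 3.2 forces it to, and is far from the mixtures in the experiments of Selby et al. The constants in Theorem 4.2 depend on $d$ and are not meant for numerical use. We leave open the exact exponent in Corollary 4.3.

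## A Proof of Theorem 4.1

The proof has three stages.

1. We hide the divergence at the bottom of a tower with $L=N-4$ levels. Descending one level uses up one evaluation of the tower.
2. We show that the raw data supply $L+1$ approximate evaluations, whatever affine map has been applied.
3. We show that an invariant rule sees only $L$ evaluations, and that these reveal almost nothing.

Constants in this appendix depend only on $d$ and $\epsilon$. Let $J=\lceil14/\epsilon^2\rceil$, and let $M$ be a power of two in $[N^{C_0},2N^{C_0}]$ for a large constant $C_0$. Call a quantity *negligible* if it is $O(N^2M^{-1/2})$. Increasing $C_0$ makes such quantities arbitrarily small, uniformly in $N$.

### A.1 Construction of the Family

Let $\theta\in\{1,\dots,J\}$, $B_0=3JM$ and $B_l=2Me^{B_{l-1}}$. For *labels* $u\in\{1,\dots,M\}$, define
$$T_0(u)=u+2M\theta,\qquad T_l(u)=S_l+e^{T_{l-1}(u)}+\omega_{l,u}\quad(1\le l\le L),$$
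with parameters $S_l\in[0,Me^{B_{l-1}}]$ and $\omega_{l,u}\in[0,1]$. By induction, $M\le T_l\le B_l$. The increment $T_l(u+1)-T_l(u)$ is $1$ for $l=0$ and at least $M$ for $l\ge1$. Put
$$t(u)=e^{T_L(u)},\qquad \Lambda=dMe^{B_L},\qquad r(u)=\Lambda(2u+\omega_u),$$
with further parameters $\omega_u\in[0,1]$. The increments of $t$ are at least $M$, and those of $r$ are at least $\Lambda$.

Number the coordinates $k=0,\dots,d-1$. Let $G_u$ be the law of
$$\big(g_k\,e^{r(u)+k\,t(u)}\big)_{k=0}^{d-1},\qquad g\sim\mathcal N(0,I_d).$$
Let $Q$ be the uniform mixture of all the $G_u$. Let $P$ be the uniform mixture over a set $U$ of $2^{-\theta}M$ labels. The family $\mathcal F$ consists of all invertible affine images of these pairs, for all choices of $\theta$, $U$, $S$ and $\omega$.

Before the affine map, the densities are at most $1$ and the variances are at most $e^{8M\Lambda}$. Since $B_l\le\exp(\exp B_{l-1})$, this gives $\log^*\kappa\le CN$.

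We have $P\le2^\theta Q$, so $\mathrm{KL}(P\|Q)\le\theta\log2$. The label of a point $z$ can be recovered, with error probability $O(1/M)$, by finding the $r(u)$ closest to $\log|z_0|$. The recovered label lies in $U$ with probability $1-O(1/M)$ under $P$, and $2^{-\theta}+O(1/M)$ under $Q$. By data processing,
$$|\mathrm{KL}(P\|Q)-\theta\log2|\le\epsilon.\tag{1}$$

From now on, put $K=N-1$ and index the pooled sample $Z_0,\dots,Z_K$ in increasing order of its labels $u_0,\dots,u_K$. Write $t_i=t(u_i)$ and $r_i=r(u_i)$, and let $g_i$ be the standard Gaussian vector behind $Z_i$.

### A.2 Proof of Property 1

Fix a member of $\mathcal F$, so that we observe the points $AZ_i+b$. Let $\xi$ be the first row of $A$, and define
$$\phi(s)=\max_k(\log|\xi_k|+ks),\qquad\psi(s)=(d-1)s-\phi(s).$$
Both functions are piecewise linear with integer slopes in $[0,d-1]$, and $\psi$ is concave. Hence there is $\tau\in[-\infty,\infty]$ such that $\psi'\ge1$ to the left of $\tau$, while $\psi'=0$ and $\phi'=d-1$ to its right. Let $u^*$ be the number of labels with $t(u)\le\tau$.

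Outside an event of negligible probability:

- the $u_i$ are at distance at least $\sqrt M$ from each other and from $0$, $M$ and $u^*$;
- each $|g_{ik}|$ lies in $[1/M,M]$;
- each $|\xi Z_i|$, divided by its standard deviation given the label, lies in $[1/M,M]$.

We recover $\theta$ whenever these conditions hold.

**Ordering the points.** We have
$$\log|\xi Z_i|=r_i+\phi(t_i)+O(\log M),\tag{2}$$
which increases by at least $\Lambda/2$ at each step. In the first observed coordinate, points $0$ and $1$ are therefore the closest pair, and the others are ordered by distance from their midpoint. Define
$$V_1=Z_1-Z_0,\qquad V_i=Z_i-\tfrac12(Z_0+Z_1)\quad(i\ge2).$$
We know each $AV_i$, up to an irrelevant sign for $i=1$. In absolute value, $\xi V_i$ and each coordinate of $V_i$ are within a factor $2$ of their counterparts for $Z_i$.

**Reading the increments.** For $1\le i_0<\dots<i_{d-1}\le K$,
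$$\log|\det(AV_{i_0},\dots,AV_{i_{d-1}})|=\log|\det A|+\sum_k(r_{i_k}+kt_{i_k})+O(\log M).\tag{3}$$
Indeed, by the rearrangement inequality, each other term in the expansion of $\det(V_{i_0},\dots,V_{i_{d-1}})$ is at most $(2M)^{2d}e^{-M}$ times the diagonal term in absolute value.

Write $\Delta r_i=r_{i+1}-r_i$ and $\Delta\phi_i=\phi(t_{i+1})-\phi(t_i)$, and define $\Delta t_i$ and $\Delta\psi_i$ likewise. All measurements in this paragraph have error $O(\log M)$. By (2), a ratio of first coordinates measures $\Delta r_i+\Delta\phi_i$. By (3), the ratio of two determinants that differ by replacing $i$ with $i+1$ measures $\Delta r_i+k\Delta t_i$, for any $k$ with
$$\max(0,d+i-K)\le k\le\min(d-1,i-1).$$
Since $K\ge d+2$ and $d\ge2$, we obtain the following.

- For $i=1$ we can take $k=0$, which yields $\Delta\phi_1$.
- For $2\le i\le K-2$ two values of $k$ are available, which yield $\Delta t_i$ and $\Delta\psi_i$.
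- For $i=K-1$ we can take $k=d-1$, which yields $\Delta\psi_{K-1}$.

**Obtaining $L+1$ evaluations.** Consecutive values of $t$ have ratio at least $e$, and $t\ge e^M$. The logarithms of the measured $\Delta t_i$ are therefore $T_L(u_j)+O(1)$ for $3\le j\le K-1$. These are $L$ evaluations.

We also know $D=\psi(t_K)-\psi(t_2)$ with error $O(N\log M)$. There are two cases.

- If $u^*<u_2$, then $D=0$ and $\Delta\phi_1$ is within a constant factor of $t_2$. Its logarithm is $T_L(u_2)+O(1)$.
- If $u^*>u_2$, then $D$ is within a constant factor of $\min(t_K,\tau)\ge e^M$. If $u^*>u_K$, its logarithm is $T_L(u_K)+O(1)$. Otherwise its logarithm is within $O(1)$ of $[T_L(u^*),T_L(u^*+1)]$.

We tell the cases apart by comparing the measured $D$ with $M$. In both cases we gain an evaluation at a new label.

**Descending the tower.** Say that $y$ *represents* the label $v$ at level $l$ with slack $c$ if $T_l(v-c)\le y\le T_l(v+c)$. We have $L+1$ numbers representing $\sqrt M$-separated labels at level $L$ with slack $2$.

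Suppose that $y_0<\dots<y_l$ represent $v_0<\dots<v_l$ at level $l\ge1$ with slack $c\le L+1$. For $j\ge1$, the offset $S_l$ cancels in $y_j-y_0$, and
$$e^{T_{l-1}(v_j-c-1)}\le e^{T_{l-1}(v_j-c)}-e^{T_{l-1}(v_0+c)}-1\le y_j-y_0\le e^{T_{l-1}(v_j+c)}+1\le e^{T_{l-1}(v_j+c+1)}.$$
Thus the $l$ numbers $\log(y_j-y_0)$ represent $v_1,\dots,v_l$ at level $l-1$ with slack $c+1$.

After $L$ rounds, a single number $y\in[2M\theta+1,\,2M\theta+M]$ remains. We output $F=\lfloor y/(2M)\rfloor\log2$, or $0$ if any step is undefined. By (1), this has error at most $\epsilon$.

The function $F$ ignores the order of the points. It uses only ratios of first-coordinate differences and ratios of determinants. These are unchanged by affine maps with lower triangular linear part, which include Cholesky whitening. ∎

### A.3 Proof of Property 2

By the averaging in Lemma 3.1, it suffices to consider an invariant rule. Draw $\theta$, the $S_l$ and all the $\omega$'s independently and uniformly from their ranges, and draw $U$ uniformly given $\theta$. We show that the law of the output given $\theta$ is within negligible total variation of a law that does not depend on $\theta$.

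The $N$ labels are distinct outside an event of negligible probability. Given $\theta$ and distinctness, they form a uniformly random tuple of distinct labels, independent of $S$ and $\omega$. We may therefore fix them.

**Removing three points.** We use two operations on the data. An invertible affine map, even a data-dependent one, leaves the law of the output unchanged. An affine map within $\eta$ of the identity moves a standard Gaussian law by $O(\eta)$ in total variation. The coordinates of $g_0$, $g_1$ and $g_K$ may be assumed to have absolute values in $[1/M,M]$.

1. Translate by $-Z_0$. Given $Z_0$ and the parameters, this shifts each other $g_i$ by $O(Me^{-\Lambda})$. We may therefore replace $Z_0$ by $0$ and leave the other points as they were.

2. Apply the shear $z_k\mapsto z_k-(Z_{K,k}/Z_{K,d-1})z_{d-1}$ for $k<d-1$. It sends $Z_K$ to $Z_{K,d-1}e_{d-1}$. For $1\le i<K$ it acts by
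$$g_{ik}\mapsto g_{ik}-\frac{g_{Kk}}{g_{K,d-1}}\,e^{-(d-1-k)(t_K-t_i)}g_{i,d-1}.$$
Given $Z_K$ and the parameters, this is a fixed map within $O(M^2e^{-M})$ of the identity. We may therefore replace $Z_K$ by $Z_{K,d-1}e_{d-1}$ and leave the other points as they were.

3. Apply the shear $z_k\mapsto z_k-(Z_{1,k}/Z_{1,0})z_0$ for $k\ge1$. It fixes $e_{d-1}$. For $1<i<K$ it acts by
$$g_{ik}\mapsto g_{ik}-\frac{g_{1k}}{g_{10}}\,e^{-k(t_i-t_1)}g_{i0}.$$
In the same way, we may replace $Z_1$ by $Z_{1,0}e_0$.

Now apply $z_k\mapsto e^{-kt_2}z_k$. The data become
$$0,\qquad g_{10}e^{r_1}e_0,\qquad\big(g_{ik}e^{r_i+k(t_i-t_2)}\big)_k\ \ (2\le i<K),\qquad g_{K,d-1}e^{r_K+(d-1)(t_K-t_2)}e_{d-1}.$$
The variable $r_K$ is independent of the rest and uniform on an interval of length $\Lambda$. Dropping the shift $(d-1)(t_K-t_2)\le\Lambda/M$ thus costs at most $1/M$. What remains is a function of $(t_i-t_2)_{3\le i<K}$ and of randomness independent of $\theta$ and the tower.

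**The remaining evaluations hide $\theta$.** We claim that, for $1\le l\le L$ and labels $v_0<\dots<v_l$, the law given $\theta$ of
$$D_l=\big(e^{T_l(v_j)}-e^{T_l(v_0)}\big)_{j=1}^l$$
is within $O(l/M)$ of a law that does not depend on $\theta$.

Condition on everything except $\omega_{l,v_1},\dots,\omega_{l,v_l}$. The values $T_l(v_j)$ for $j\ge1$ are then independent and uniform on unit intervals. On these intervals, $y\mapsto\log(e^y-e^{T_l(v_0)})$ is within $O(e^{-M})$ of the identity in the $C^1$ norm. So we may replace the coordinatewise logarithm of $D_l$ by $(T_l(v_j))_{j=1}^l$, at a cost of $O(Ne^{-M})$.

This last vector is determined by $T_l(v_1)$ and the differences $T_l(v_j)-T_l(v_1)$, and the differences do not involve $S_l$. The value $T_l(v_1)$ is $S_l$ plus an independent shift of at most $2e^{B_{l-1}}$. It can therefore be replaced by $S_l$ at a cost of $2/M$. If $l=1$, nothing else remains. If $l>1$, the differences are $D_{l-1}$ for the labels $v_1,\dots,v_l$, plus independent noise. The claim follows by induction.

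Apply the claim with $l=L$ and the labels $u_2,\dots,u_{K-1}$. The output is then independent of $\theta$ up to negligible error. By (1), a fixed answer can be within $1/\epsilon$ of the divergence for at most $7/\epsilon$ values of $\theta$. The average success probability is thus at most $7/(\epsilon J)\le\epsilon/2$, plus a negligible term. Some member of $\mathcal F$ has success probability at most $\epsilon$. ∎

## B Proof of Theorem 4.2

We choose a random frame equivariantly, in such a way that it is nearly independent of the data. The argument of Proposition 3.2 then applies without discarding any points. There are four stages.

1. We reduce the problem to choosing an inner product, so that two independent runs overlap with inverse polynomial probability.
2. We show that each basis gives a Euclidean chart on inner products, and that two charts nearly agree where both apply.
3. We make a replicable choice within one chart.
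4. We show that two random charts are often compatible.

Constants in this appendix depend only on $d$. We may assume $\kappa\ge1$. We use three published results.

**(R) Replicable medians** (Bun et al., 2023, Section 6.4.1). For each fixed $\rho>0$, there is a randomized algorithm using $\mathrm{poly}(2+\log^*K)$ samples from any distribution on $\{1,\dots,K\}$, with two guarantees. Two runs with independent samples and the same coins agree with probability at least $1-\rho$. With probability at least $1-\rho$, the output $a$ leaves mass at least $1/4$ on each of $\{\le a\}$ and $\{\ge a\}$.

**(V) VC classes** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Sets defined by one polynomial inequality of bounded degree in boundedly many variables have bounded VC dimension. For such a class, frequencies from $k$ samples are uniformly accurate to any fixed tolerance, except with probability $Ce^{-ck}$. For any probability measure $\nu$ and $\alpha\in(0,1)$, the class splits into at most $(C/\alpha)^C$ parts, within each of which $\nu(S\triangle S')\le\alpha$.

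**(H) Hoffman's bound** (Hoffman, 1952). For a fixed matrix $A$, the distance from $w$ to a nonempty set $\{v:Av\le b\}$ is at most a constant times the largest violation of a constraint at $w$. The constant does not depend on $b$.

### B.1 Reduction to Overlap

Put $p=d+1$ and lift each point $z$ to $(z,1)\in\mathbb R^p$, so that affine maps become elements of $GL_p$. Let $\mathcal S$ be the set of positive definite $p\times p$ matrices with determinant $1$, and write $\|v\|_x^2=v^Txv$. The transitive action $g\cdot x=|\det g|^{2/p}g^{-T}xg^{-1}$ preserves a volume measure and the metric
$$\mathrm{dist}(x,x')=\max_{v\ne0}\big|\log(\|v\|_x/\|v\|_{x'})\big|.$$

**Lemma B.1.** *There is an equivariant map from batches of at most $(2+\log^*\kappa)^C$ points to probability densities on $\mathcal S$ with the following property. If $\kappa(P)\le\kappa$, the densities $f,f'$ from two independent batches satisfy*
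$$\eta:=\mathbb E\int\min(f,f')\ge(2+\log^*\kappa)^{-C}.$$

We first deduce the theorem. The amplification is similar in spirit to the amplification of global stability by Ghazi et al. (2021).

Split $X$ into $2T$ batches, with $T$ as large as possible. If $T=0$, the claimed bound is trivial. Let the resulting densities be $f_1,\dots,f_{2T}$, and set
$$\widehat F=\frac1T\sum_{j=1}^T\min(f_{2j-1},f_{2j}),\qquad F=\mathbb E\widehat F,\qquad q(x,y)=\Pr(f_1(x)>y).$$
Each minimum is the integral over $y>0$ of an indicator with mean $q(x,y)^2$. The average of $T$ such indicators has standard deviation at most $q(x,y)/\sqrt T$. Since $\iint q=1$,
$$\mathbb E\|\widehat F-F\|_1\le T^{-1/2}.$$
Draw $x$ from the normalization of $\widehat F$, or from $f_1$ if $\int\widehat F=0$. As $\int F=\eta$, the law of $(Z,x)$ is within total variation $1/(\eta\sqrt T)$ of a law under which $x$ is independent of $Z$.

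Draw $p$ independent vectors from $\mathcal N(0,x^{-1})$ and rescale each to have last coordinate $1$. This gives a frame equivariantly. If $g$ is its map and $\delta$ is any rule, then $\delta(gZ)$ is an invariant rule. When $x$ is independent of $Z$, the data $gZ$ are conditionally a sample from $(gP,gQ)\in\mathcal F$. The worst-case risk of the invariant rule therefore exceeds that of $\delta$ by at most $1/(\eta\sqrt T)$. Lemma 3.1 now gives Theorem 4.2.

### B.2 Construction of the Charts

For a basis $B=(b_1,\dots,b_p)$, define the invariant quantity
$$h(x,B)=\sum_k\log\|b_k\|_x-\log|\det B|\ge0.$$
Let $\gamma=p!/(2p^p)$. Say that $x$ is *near* $B$ if $e^{-2h(x,B)}\ge\gamma$, and let $S_B$ be the set of such $x$. Nearness is one polynomial inequality in $(x,B)$, so (V) applies in either variable.

Let $E=\{w\in\mathbb R^p:\sum_k w_k=0\}$, with the sup norm. Let $w_B(x)\in E$ be the vector $(\log\|b_k\|_x)_k$ minus its mean, and let
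$$x_B(w)=|\det B|^{2/p}B^{-T}\mathrm{diag}(e^{2w})B^{-1}.$$
The map $x_B$ is an isometric embedding, and $h(\cdot,B)$ and $w_B$ are Lipschitz, uniformly in $B$. The Gram matrix of the $b_k/\|b_k\|_x$ in the inner product $x$ has unit diagonal and determinant $e^{-2h}$. Its eigenvalues are thus bounded above and below when $h$ is bounded, which gives
$$h(x,B)=O(1)\ \Longrightarrow\ \mathrm{dist}\big(x,x_B(w_B(x))\big)=O(1).\tag{4}$$

For $A\subset E$, define the hull
$$H(A)=\Big\{w\in E:\ w_k-w_l\le\sup_{a\in A}(a_k-a_l)\text{ for all }k\ne l\Big\}.$$
The next lemma is a coarse version of the standard description of how two apartments of a building intersect.

**Lemma B.2.** *Let $\emptyset\ne\Omega\subset S_B\cap S_{B'}$. There is a map $\iota:E\to E$, consisting of a coordinate permutation and a translation, such that:*

1. *$\|w_{B'}(x)-\iota w_B(x)\|\le C_1$ for all $x\in\Omega$;*
2. *$\mathrm{dist}(x_B(w),x_{B'}(\iota w))\le C_1$ for all $w$ within distance $1$ of $H(w_B(\Omega))$.*

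*Proof.* By invariance, take $B=I$. Permuting and rescaling the columns of $B'=(\beta_{kl})$ only permutes and translates its chart. So we may assume that the diagonal term is largest in the expansion of $\det B'$, and that $\beta_{ll}=1$. Then $|\det B'|\le p!$. We show that $\iota$ can now be the identity.

Put $v_l(w)=\max_k(w_k-w_l+\log|\beta_{kl}|)\ge0$. Then
$$\log\|b'_l\|_{x_I(w)}=w_l+v_l(w)+O(1),\qquad h(x_I(w),B')=\sum_lv_l(w)-\log|\det B'|+O(1).$$
For $w\in w_I(\Omega)$, the second quantity is $O(1)$ by (4). Hence $|\det B'|\ge c$, and $v_l(w)\le C$ for all $l$.

These last inequalities are upper bounds on coordinate differences. They therefore hold on the hull, and with a larger constant on its unit neighbourhood. On that neighbourhood, $h(x_I(w),B')=O(1)$ and $w_{B'}(x_I(w))=w+O(1)$. Both claims now follow from (4) and the Lipschitz bounds. ∎

From now on, a *random basis* consists of the lifts of $p$ independent points from $P$. Write $\pi(x)=\Pr(x\in S_B)$.

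**Lemma B.3.** *Some $x$ has $\pi(x)\ge\gamma$. The set $G=\{\pi\ge\gamma/2\}$ has diameter at most $C\log(2\kappa)$.*

*Proof.* Use coordinates in which $P$ has mean zero and identity covariance. Let $b=(z,1)$ with $z\sim P$, let $e=(e',e_p)$ be a unit vector, and let $t\ge1$ and $\alpha<1/(4t)$.

Suppose that $|z|\le t$ and $|\langle e,b\rangle|\le\alpha|b|$. This is impossible if $|e'|\le1/(4t)$. Otherwise it confines $z$ to a slab of width $16t^2\alpha$. Thus
$$\Pr(|\langle e,b\rangle|\le\alpha|b|)\le d/t^2+C\kappa t^{d+1}\alpha,$$
and this bound is trivial when $\alpha\ge1/(4t)$. Optimizing over $t$ gives
$$\Pr(|\langle e,b\rangle|\le\alpha|b|)\le C(\kappa\alpha)^{2/(d+3)}.\tag{5}$$

If $x$ has top eigenvalue $\lambda$ with unit eigenvector $e$, then $\|b\|_x\ge\sqrt\lambda\,|\langle e,b\rangle|$. By (5), $\mathbb E\log(\|b\|_x/|b|)$ tends to infinity with $\lambda$, so it has a minimizer $x_0\in\mathcal S$. Stationarity says that $u=x_0^{1/2}b/\|b\|_{x_0}$ satisfies $\mathbb E uu^T=I/p$. Hence $e^{-2h(x_0,B)}=\det(u_1,\dots,u_p)^2\in[0,1]$ has mean $p!/p^p=2\gamma$. It follows that $\pi(x_0)\ge\gamma$.

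Now let $x\in G$, and take $\alpha=c/\kappa$ with $c$ small. By (5), there is a basis $B$ with $x\in S_B$ and $|\langle e,b_k\rangle|>\alpha|b_k|$ for all $k$. Hadamard's inequality gives $h(x,B)\ge p\log(\alpha\sqrt\lambda)$, so $\lambda\le C\kappa^2$. Since $\det x=1$, we get $\mathrm{dist}(x,I)\le C\log(2\kappa)$. ∎

### B.3 Replicable Choice within a Chart

**Lemma B.4.** *For every $D\ge1$ there are $s\le(2+\log^*D)^C$ and a randomized map $\mathcal A:E^s\to E$, equivariant in law under translations and coordinate permutations, with the following property.*

*Let $\mathbf w,\mathbf w'$ be independent samples of size $s$ from a distribution on a set $A\subset E$ of diameter at most $D$. Obtain $\widetilde{\mathbf w}'$ by moving each point of $\mathbf w'$ by at most $C_1$, independently of the coins. With probability at least $cs^{-d}$, the runs $\mathcal A(\mathbf w)$ and $\mathcal A(\widetilde{\mathbf w}')$ with the same coins return the same point, and it lies within distance $1$ of $H(A)$.*

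*Proof.* Let $K=\lceil C_2D\rceil$ for a large constant $C_2$, and let $s_0$ be the sample size in (R) for $\rho=1/(100p^2)$. Put $j=2p^2$, $s=js_0$ and $R=C_2s$. For each ordered pair $k\ne l$, do the following with independent coins.

1. Split the input into $s_0$ groups of size $j$, and compute the maximum of $w_k-w_l$ in each group.
2. Draw $\zeta$ uniformly from $[0,RK)$. Round the maxima up to the grid $\zeta+R\mathbb Z$, and divide the grid into blocks of $K$ consecutive points, starting at $\zeta$.
3. If the rounded values lie in one block, run (R) on their positions in it. Let $a_{kl}$ be the grid point returned.

Let $\Pi=\{w\in E:w_k-w_l\le a_{kl}\text{ for all }k\ne l\}$. Output the centroid of $\Pi$ within its affine hull, plus a uniform point of the ball of radius $C_3R$ in $E$. If anything is undefined, output the first input point.

The map is equivariant in law. Permutations only permute the ordered pairs, and the law of each grid with its blocks is translation invariant.

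Take $C_2$ large. With probability at least $0.9$, for every pair $(k,l)$, all rounded values arising from $A$ lie in one block. The perturbation changes some rounded maximum with probability at most $2C_1p^2s_0/R\le0.1$. By (R), with probability at least $1/2$ the two runs therefore produce the same $a_{kl}$, and all of them are approximate medians.

In that case $\Pr(w_k-w_l\le a_{kl})^j\ge1/4$ for a fresh sample $w$. Each constraint of $\Pi$ thus excludes mass at most $(\log4)/j<p^{-2}$, so $\Pi$ is nonempty. Also $a_{kl}\le\sup_{a\in A}(a_k-a_l)+R$. By (H), the centroid is within $CR$ of $H(A)$. For $C_3$ large, the final uniform step lands within distance $1$ of $H(A)$ with probability at least $cR^{-d}$, since $\dim E=d$. ∎

### B.4 Proof of Lemma B.1

By Lemma B.3, every $w_B(G)$ has diameter at most $D=C\log(2\kappa)$. Take $s$ and $\mathcal A$ from Lemma B.4 for this $D$. Let $c_1>0$ be a small constant.

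**Candidates.** Given $k$ random bases $B_1,\dots,B_k$, choose a point of $\mathcal S$ that is near as many of them as possible. To do so equivariantly, apply a fixed semialgebraic selection to $(B_1^{-1}B_i)_i$ and act on the result by $B_1$. Call the result a *candidate*, and let $\nu$ be its law. By Lemma B.3 and (V) with tolerance $\gamma/4$, taking $k=Cs$ ensures that $\nu(G)\ge1-c_1/s$.

**The density.** From one batch, form a random basis $B$ and $Cs$ candidates, using disjoint points. Keep the first $s$ candidates $x_1,\dots,x_s$ that are near $B$, and compute
$$y=x_B\big(\mathcal A(w_B(x_1),\dots,w_B(x_s))\big).$$
If there are too few, let $y=x_B(0)$. Let $f$ be the conditional density, given the batch, of a uniform point in the ball of radius $C_1+1$ about $y$. This construction is equivariant and uses $O(s^2)$ points.

**Compatible charts.** We have $\mathbb E\,\nu(S_B)=\int\pi\,d\nu\ge\gamma/4$. So $\nu(S_B)\ge\gamma/8$ with probability at least $\gamma/8$. Split the bases with this property into parts using (V) with $\alpha=c_1/s$. By Cauchy–Schwarz, the bases $B,B'$ of two independent batches satisfy
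$$\nu(S_B)\ge\gamma/8,\qquad\nu(S_{B'})\ge\gamma/8,\qquad\nu(S_B\triangle S_{B'})\le c_1/s$$
with probability at least $cs^{-C}$.

Fix such a pair and let $\Omega=S_B\cap S_{B'}\cap G$. A kept candidate lies outside $\Omega$ with probability at most $16c_1/(\gamma s)$. For suitable constants, both batches therefore keep $s$ candidates, all in $\Omega$, with probability at least $1/2$. Conditionally on this event, the $2s$ kept candidates are independent with law $\nu(\cdot\mid\Omega)$.

**Overlap.** Take $\iota$ from Lemma B.2. The inputs to $\mathcal A$ in the second batch are $\iota\widetilde w'_i$, where $\|\widetilde w'_i-w_B(x'_i)\|\le C_1$. By equivariance, its output has the law of $\iota\mathcal A(\widetilde{\mathbf w}')$.

Apply Lemma B.4 with $A=w_B(\Omega)$. It couples the two runs so that, with probability at least $cs^{-d}$, they return $y=x_B(w)$ and $y'=x_{B'}(\iota w)$ for a single $w$ within distance $1$ of $H(A)$. Lemma B.2 then gives $\mathrm{dist}(y,y')\le C_1$.

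On this event, both smoothing balls contain the unit ball about $y$, so their uniform densities have overlap at least a constant $c>0$. Since the minimum is concave, averaging over the coupling and the batches gives
$$\mathbb E\int\min(f,f')\ge cs^{-C}\ge(2+\log^*\kappa)^{-C'}.$$
This proves Lemma B.1, and with it Theorem 4.2. ∎
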